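# The Best Possible Rate in Errors-in-Variables Regression with Prescribed Error Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional moment is to be estimated from a time series whose response and $d\ge2$ covariates are all observed with noise. The errors are independent over time and have a known law. We prescribe the common density $q$ of the $d$ covariate errors and optimize over their joint distribution. The true covariate is compactly supported, the unknown functions have Hölder smoothness $s$, and polynomial mixing and moment conditions are imposed. Suppose that $q$ is bounded below on some interval and that $q(x)\le C(1+|x|)^{-1-\gamma}$ with $\gamma>d-1$. Then the best attainable minimax uniform rate is exactly $(\log n/n)^{s/(2s+d+1)}$. The smoothness of $q$ plays no role, and the normal density is included. No joint law with a density attains this rate. For tails of exact order $|x|^{-1-\gamma}$ with $0<\gamma<d-1$, the best rate is faster, with $d+\gamma/(d-1)$ in place of $d+1$.

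**Keywords:** Deconvolution, dependent measurement errors, copula, minimax lower bound, $\alpha$-mixing, uniform convergence.

## 1 Introduction

Let $(X_i,Y_i)$, $i\ge1$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$, $d\ge2$, which is seen only through

$$Z_i=Y_i+\eta_i,\qquad S_i=X_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

For an integer $k\ge1$ we wish to estimate $m(k;x)=E(Y^k\mid X=x)$, uniformly on a cube $J$. Every component of $\epsilon_i$ has the density $q$. We write $Q$ for the law of $\epsilon_i$, and $\Pi(q)$ for the set of laws on $\mathbb R^d$ all of whose marginals have density $q$. For smoothness $s>0$, put

$$\rho_n(\nu)=\Big(\frac{\log n}{n}\Big)^{s/(2s+d+\nu)} . \tag{2}$$

The error-free rate is $\rho_n(0)$ [Stone, 1982], so $\nu$ expresses the cost of the noise as a number of extra dimensions.

Model (1) is the subject of [Ioannides and Alevizos, n.d.]. For $s=1$ and ordinary smooth errors of orders $\beta$ and $\beta'$, their Theorem 3.1 states the rate (2) with $\nu=2d\beta+1+2\beta'$. They ask that the components of $\epsilon_i$ be identically distributed, and they express the rate through the common marginal. Independence of the components enters only implicitly, through a product kernel. This raises the question answered here: *when only the marginal is prescribed, how small can $\nu$ be?*

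For independent components the situation is well understood. Ordinary smooth covariate errors lead to $\nu=2d\beta$, and normal errors to logarithmic rates. See [Fan, 1991] and [Fan and Truong, 1993] for $d=1$, and [Fan and Masry, 1992], [Comte and Lacour, 2013] and [Chichignoud *et al.*, 2017] for several dimensions. Characteristic functions with zeros are handled, under support or moment conditions, by [Delaigle and Meister, 2011] and [Belomestny and Goldenshluger, 2021]. All these works fix the error law. We know of none that optimizes over $\Pi(q)$.

Let $\mathcal P$ be the class of latent processes described in the Appendix. In particular, $X$ is supported in $\Omega=[-L,L]^d$. The errors are i.i.d. over time, and $Q$ is known. The minimax risk is

$$\mathfrak R_n(Q)=\inf_{\tilde m}\ \sup_{\mathcal P}\ E\sup_{x\in J}|\tilde m(x)-m(k;x)| .$$

Our main result concerns densities $q$ that are bounded, have light tails, and are bounded below on some interval. For these,

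$$\inf_{Q\in\Pi(q)}\mathfrak R_n(Q)\asymp\rho_n(1),$$

and a single law $Q$, depending only on $q$ and $d$, attains this order. Thus the best dependence structure costs exactly one dimension, whether $q$ is uniform, Laplace or normal. For example, take $d=2$, $s=1$ and Laplace errors. The power of $\log n/n$ is $1/17$ in the theorem quoted above, $1/12$ for independent components, $1/5$ for the best joint law, and $1/4$ without noise.

Two further results complete the picture. Sufficiently heavy tails lower the cost: Cauchy marginals in dimension $d\ge3$ allow $\nu=1/(d-1)$, and nothing smaller. At the other extreme, every almost everywhere continuous $q$ has a coupling that admits no algebraic rate.

These results compare different error laws, and they do not improve the rate for independent components. They apply directly when noise is added on purpose, with a prescribed distribution for each variable, so that the joint law can be chosen.

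The value $\nu=1$ comes from a simple constraint. If a marginal density is bounded, a cube of side $h$ has $Q$-mass $O(h)$. The main work is to find a law for which this is the only loss. Its characteristic function must be of size $|t|^{-1/2}$ at most frequencies, although its values on the coordinate axes are dictated by $q$. We use a mixture of anisotropic versions of the digit scrambling of [Owen, 1995]. Random constructions on trees are a familiar way to bound Fourier transforms from above, as in [Łaba and Pramanik, 2009]. Here a bound from below is needed, with no logarithmic loss.

Section 2 contains the constructions and the lemmas, and Section 3 the theorems. The assumptions are collected in the Appendix.

## 2 Some preliminary results

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $\hat\mu(t)=\int e^{\mathrm it\cdot x}\mu(dx)$. Positive constants $c,C$ may change from line to line. The density of $X$ is $f$, and $R=m(k;\cdot)f$. Assumptions (A1) and (A2) are in force throughout.

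### The estimator

Fix a real kernel $K$ such that $\hat K$ is smooth, equals $1$ near $0$, and vanishes outside $[-1,1]^d$. Put $K_h=h^{-d}K(\cdot/h)$. We say that $Q$ has *property* $D(\nu)$ if, for all small $h$ and all $x\in J$, there is a real measurable function $g=g_{h,x}$ such that

$$\int g(u+e)\,Q(de)=K_h(x-u)\quad\text{for }u\in\Omega, \tag{3}$$

$$\sup|g|+\int_\Omega\int g(u+e)^2\,Q(de)\,du\le Ch^{-d-\nu}. \tag{4}$$

The response error is removed by the usual moment correction; see, for instance, [Hall and Lahiri, 2008]. The map $P\mapsto EP(\cdot+\eta)$ is triangular on polynomials, with unit diagonal. Hence there is a polynomial $P_k$ of degree $k$ with $EP_k(y+\eta)=y^k$. Set

$$h=(\log n/n)^{1/(2s+d+\nu)},\qquad V_i=P_k(Z_i)\,1\{|P_k(Z_i)|\le h^{-s/2}\},$$

$$R_n(x)=\frac1n\sum_{i=1}^nV_i\,g_{h,x}(S_i),\qquad f_n(x)=\frac1n\sum_{i=1}^ng_{h,x}(S_i).$$

On a grid of mesh $1/n$ in $J$, let $m_n$ be $R_n/\max(f_n,1/M)$, truncated to $[-M,M]$, where $M$ is the constant of the Appendix. At other points of $J$, use the value at a nearest grid point.

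**Lemma 2.1.** If $Q$ has property $D(\nu)$ with $\nu>0$, then

$$\sup_{\mathcal P}E\sup_J|m_n-m(k;\cdot)|=O(\rho_n(\nu))\quad\text{and}\quad \sup_J|m_n-m(k;\cdot)|=O(\rho_n(\nu))\ \text{ a.s.} \tag{5}$$

The second statement holds for every process in $\mathcal P$.

*Proof.* By (3), $ER_n(x)=EV_1K_h(x-X_1)$. Since $E(|P_k(Z)|^3\mid X)\le C$, removing the truncation in $V_1$ changes this by $O(h^s)$. Also $|K_h*R-R|\le Ch^s$. Thus $|ER_n-R|\le Ch^s$.

We use Theorem 2.1 of [Liebscher, 1996]. If $(\xi_i)$ is stationary and centred, $|\xi_i|\le b$, $1\le\ell\le n$ and $y>4\ell b$, then

$$P\Big(\Big|\sum_{i=1}^n\xi_i\Big|>y\Big)\le4\exp\Big(-\frac{y^2}{64n\sigma_\ell^2/\ell+\frac83y\ell b}\Big)+\frac{4n}{\ell}\alpha(\ell),\qquad \sigma_\ell^2=\operatorname{Var}\sum_{i=1}^\ell\xi_i .$$

Take $\xi_i=V_ig(S_i)-EV_ig(S_i)$, $b=Ch^{-s/2-d-\nu}$ and $\ell=\lceil h^{-\min(\nu,s/2)}\rceil$. Adjoining independent i.i.d. errors does not increase the mixing coefficients. Conditioning on all $(X_i,Y_i,\eta_i)$ and using (3) and (4), we get

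$$\sigma_\ell^2\le\ell\,EV_1^2g(S_1)^2+\ell^2EV_1^2K_h(x-X_1)^2\le C\ell h^{-d-\nu}+C\ell^2h^{-d}\le C\ell h^{-d-\nu}.$$

Moreover $\ell b\le Ch^{-s-d-\nu}=Cnh^s/\log n$. With $y=Bnh^s$, the exponential term is at most $4\exp\{-cB^2\log n/(1+B)\}$. This is $O(n^{-d-2})$ for a large constant $B$. The last term is $O(n^{-d-2})$ by (A1)(iv).

The same argument applies to $f_n$, with $V_i=1$. So, outside an event of probability $O(n^{-2})$, we have $|R_n-R|+|f_n-f|\le Ch^s$ at all $O(n^d)$ grid points. On $J$, $f\ge1/M$, $|m(k;\cdot)|\le M$, and $m(k;\cdot)$ is Hölder of order $\min(s,1)$. Hence $\sup_J|m_n-m(k;\cdot)|\le Ch^s$ outside that event. Boundedness of $m_n$ and the Borel–Cantelli lemma give (5). ■

For $\kappa,\delta>0$ and a continuous function $\Psi$, define

$$\Lambda_\kappa=\kappa(\mathbb Z+\tfrac12)^d,\qquad [\Psi]_\delta(t)=\max_{|\theta|\le\delta}|\Psi(t+\theta)| .$$

The next lemma rests on the stability of exponential bases under small changes of the frequencies, an idea of [Paley and Wiener, 1934].

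**Lemma 2.2.** Let $\kappa=\pi/(2L)$ and $0<\nu\le2$. There is $\delta=\delta(L,d)>0$ such that $Q$ has property $D(\nu)$ whenever

$$\sum_{t\in\Lambda_\kappa,\ |t|\le T}[\hat Q]_\delta(t)^{-2}\le CT^{d+\nu}\qquad\text{for all }T\ge1. \tag{6}$$

*Proof.* The functions $e_t(u)=e^{\mathrm it\cdot u}$, $t\in\Lambda_\kappa$, form an orthogonal basis of $L^2(2\Omega)$. Let $\chi$ be smooth, equal to $1$ on $\Omega$, and supported in the interior of $2\Omega$. For $|\theta|\le1$ we have, on $2\Omega$,

$$\chi\,(e_\theta-1)=\sum_{w\in\kappa\mathbb Z^d}a_\theta(w)e_w,\qquad |a_\theta(w)|\le C|\theta|(1+|w|)^{-2d-3}.$$

Choose $|\theta_t|\le\delta$ with $|\hat Q(t+\theta_t)|=[\hat Q]_\delta(t)$. For sequences indexed by $\Lambda_\kappa$ and $h\le1$, put

$$(\mathcal Tc)_{t'}=\sum_ta_{\theta_t}(t'-t)c_t,\qquad \|c\|_h=\sup_t(1+h|t|)^{d+2}|c_t| .$$

Since $1+h|t'|\le(1+h|t|)(1+|t'-t|)$, the operator $\mathcal T$ has norm at most $C\delta$ for $\|\cdot\|_h$, uniformly in $h$. By Young's inequality the same holds on $\ell^2$. Fix $\delta$ so that both norms are at most $1/2$. For summable $c$,

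$$\sum_tc_te_{t+\theta_t}=\sum_t(c+\mathcal Tc)_te_t\quad\text{on }\Omega,\qquad\text{so}\qquad\int_\Omega\Big|\sum_tc_te_{t+\theta_t}\Big|^2\le C\sum_t|c_t|^2. \tag{7}$$

Let $c^0$ be the coefficient sequence of $\chi K_h(x-\cdot)$. The Fourier transform of this function is the convolution of a fixed Schwartz function with a uniformly bounded function supported in $\{|t|\le1/h\}$. Therefore $\|c^0\|_h\le C$. The sequence $c=(I+\mathcal T)^{-1}c^0$ satisfies $\|c\|_h\le C$, and $\sum_tc_te_{t+\theta_t}=K_h(x-\cdot)$ on $\Omega$. Define

$$g=\operatorname{Re}\sum_t\frac{c_t}{\hat Q(t+\theta_t)}\,e_{t+\theta_t}.$$

Split the sum at $|t|=2^i/h$, $i\ge0$. Then (6) and the Cauchy–Schwarz inequality give

$$\sum_t\frac{|c_t|}{[\hat Q]_\delta(t)}\le Ch^{-d-\nu/2},\qquad\sum_t\frac{|c_t|^2}{[\hat Q]_\delta(t)^2}\le Ch^{-d-\nu}.$$

The first bound controls $\sup|g|$ and justifies termwise integration, which yields (3). A translation of $g$ multiplies its coefficients by numbers of modulus one. So the second bound and (7) give $\int_\Omega g(u+e)^2du\le Ch^{-d-\nu}$ for every $e$. This proves (4). ■

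### A random law with uniform marginals

To each finite word $v$ in the letters $\pm1$, including the empty word, attach fair signs $\sigma_1(v),\dots,\sigma_d(v)$, all independent. Let $\omega_1,\omega_2,\dots$ be further independent fair signs. For $\mathbf j\in\{0,1,2,\dots\}^d$, let $\mu_{\mathbf j}$ be the conditional law, given the array $\sigma$, of the vector with coordinates

$$U_l=\sum_{i>j_l}2^{\,j_l-i}\,\omega_i\,\sigma_l(\omega_1\cdots\omega_{i-1}),\qquad l=1,\dots,d.$$

For fixed $\sigma$ and $l$, the signs $\omega_i\sigma_l(\omega_1\cdots\omega_{i-1})$ are independent and fair. Hence every marginal of $\mu_{\mathbf j}$ is uniform on $[-1,1]$, for every $\sigma$. Use independent arrays for different $\mathbf j$, write $|\mathbf j|_1=j_1+\dots+j_d$, and define the random probability measure

$$\mu=\sum_{\mathbf j}p_{\mathbf j}\,\mu_{\mathbf j},\qquad p_{\mathbf j}=(1-2^{-1/4})^d\,2^{-|\mathbf j|_1/4}. \tag{8}$$

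Fix $\kappa,\delta>0$ and a nonrandom continuous function $b:\mathbb R^d\to\mathbb C$. We shall bound $[b+\hat\mu]_\delta$ from below on $\Lambda_\kappa$, using a different component $\mu_{\mathbf j}$ in each range of directions.

For $t\in\Lambda_\kappa$, let $D_l$ be the least nonnegative integer with $|t_l|\le2^{D_l}$. Put

$$D=\max_lD_l,\qquad j_l=D-D_l,\qquad N=2^D .$$

The points with given $(D,\mathbf j)$ form a product set $B$, which we call a *box of depth* $D$. There are at most $(D+1)^d$ boxes of depth $D$, and

$$\#B\le CN^d2^{-|\mathbf j|_1}. \tag{9}$$

Fix a nonempty box. Some $j_l$ is zero, and by symmetry we take $j_1=0$. Let $\mathcal G$ be generated by the signs of $\mu_{\mathbf j}$ attached to words of length less than $D$, together with all the other arrays. Splitting according to $v=\omega_1\cdots\omega_D$ gives

$$\mu_{\mathbf j}=\frac1N\sum_v\pi_v,\qquad\hat\pi_v(t)=e^{\mathrm it\cdot x_v}\,\varphi_v(2^{-D_1}t_1,\dots,2^{-D_d}t_d). \tag{10}$$

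Here the points $x_v$ are $\mathcal G$-measurable. The $\varphi_v$ are independent copies of $\hat\mu_{\mathbf 0}$, independent of $\mathcal G$. The first coordinates $y_v$ of the $x_v$ are the midpoints of the $N$ equal subintervals of $[-1,1]$. The first marginal of $\pi_v$ is uniform on $[y_v-1/N,\,y_v+1/N]$.

Put $r=16(d+1)$ and $\tau=N^{-1/16}$, and let $\theta_p=(p\delta/r,0,\dots,0)$ for $p=1,\dots,r$. Define the vector in $\mathbb C^r$

$$\Phi(t)=\frac{\sqrt N}{p_{\mathbf j}}\Big((b+\hat\mu)(t+\theta_p)\Big)_{p\le r}=\Phi_0(t)+\frac1{\sqrt N}\sum_v\big(\hat\pi_v(t+\theta_p)\big)_{p\le r},$$

where $\Phi_0(t)$ is $\mathcal G$-measurable. We identify $\mathbb C^r$ with $\mathbb R^{2r}$, with inner product $\langle\xi,z\rangle=\operatorname{Re}\sum_p\bar\xi_pz_p$.

**Lemma 2.3.** There are $C$ and $N_0$, depending only on $d,\kappa,\delta$, such that for $N\ge N_0$, $t\in B$, $z\in\mathbb C^r$ and $\varrho\ge\tau$,

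$$P\big(\|\Phi(t)-z\|\le\varrho\mid\mathcal G\big)\le C\varrho^r .$$

*Proof.* The argument $u$ of $\varphi_v$ in (10) satisfies $\min(\kappa,1)/2\le|u_l|\le1$ for all $l$. Let $\sigma^0\in\{\pm1\}^d$ be the signs of the empty word in the array defining $\mu_{\mathbf 0}$. Averaging over the other signs gives

$$E(\hat\mu_{\mathbf0}(u)\mid\sigma^0)=\cos(u\cdot\sigma^0/2)\prod_l\frac{\sin(u_l/2)}{u_l/2}.$$

Also,

$$E\,\sigma^0_1\sigma^0_2\cos(u\cdot\sigma^0/2)=-\sin\frac{u_1}2\,\sin\frac{u_2}2\,\prod_{l>2}\cos\frac{u_l}2 .$$

So the covariance of $\hat\mu_{\mathbf0}(u)$ with $\sigma_1^0\sigma_2^0$ is bounded away from zero. This is where $d\ge2$ is needed. Working from now on conditionally on $\mathcal G$, we conclude that

$$E|\hat\pi_v(t)-E\hat\pi_v(t)|^2\ge c .$$

The form of the first marginal of $\pi_v$ gives $|\hat\pi_v(t+\theta_p)-e^{\mathrm ip\delta y_v/r}\hat\pi_v(t)|\le\delta/N$. Hence $\Phi(t)-\Phi_0(t)$ lies within $\delta\sqrt{r/N}$ of

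$$W=\frac1{\sqrt N}\sum_v\hat\pi_v(t)\,\big(e^{\mathrm ip\delta y_v/r}\big)_{p\le r}.$$

Let $\Sigma(\xi)=\operatorname{Var}\langle\xi,W\rangle$. For large $N$,

$$\Sigma(\xi)+\Sigma(\mathrm i\xi)\ge\frac cN\sum_v\Big|\sum_p\bar\xi_pe^{\mathrm ip\delta y_v/r}\Big|^2\ge2c_1\|\xi\|^2$$

with $c_1>0$, because the Riemann sums converge to the Gram form of $r$ linearly independent functions on $[-1,1]$.

Let $H_-$ be the real span of the eigenvectors of $\Sigma$ with eigenvalue below $c_1$. The last display shows that $H_-\cap\mathrm iH_-=\{0\}$, so $\dim H_-\le r$. Thus $\Sigma(\xi)\ge c_1\|\xi\|^2$ on some real subspace $H$ of dimension $r$.

A real random variable with $|\zeta|\le1/2$ satisfies $|Ee^{\mathrm i\zeta}|^2\le1-\frac23\operatorname{Var}\zeta$, because $\cos y\le1-y^2/3$ on $[-1,1]$. Applied to the independent summands of $\langle\xi,W\rangle$, this yields

$$|Ee^{\mathrm i\langle\xi,W\rangle}|\le e^{-c_1\|\xi\|^2/3},\qquad\xi\in H,\quad\|\xi\|\le\tfrac12\sqrt{N/r}.$$

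The concentration inequality of [Esseen, 1968] states that a random vector $V$ in $\mathbb R^r$ satisfies

$$\sup_zP(\|V-z\|\le y)\le C_r\,y^r\int_{\|\xi\|\le1/y}|Ee^{\mathrm i\xi\cdot V}|\,d\xi,\qquad y>0 .$$

Apply it to the projection of $W$ on $H$, with $y=2\varrho$. For large $N$ we have $\varrho\ge\max(1,\delta)\sqrt{r/N}$, and the lemma follows. ■

**Lemma 2.4.** Almost surely, there is a finite $C$ such that

$$\sum_{t\in\Lambda_\kappa,\ |t|\le T}[b+\hat\mu]_\delta(t)^{-2}\le CT^{d+1}\qquad\text{for all }T\ge1.$$

*Proof.* Fix a box $B$ of large depth and condition on $\mathcal G$. Put

$$F(z)=\frac1{\tau^2+\|z\|^2},\qquad A=\frac1{\#B}\sum_{t\in B}F(\Phi(t)).$$

Since $r>2$, Lemma 2.3 and a dyadic decomposition of the range of $\|\Phi(t)\|$ give $EA\le C$.

We next bound the variance of $A$. Let $(\pi_v')$ be a conditionally independent copy of $(\pi_v)$, and let $A^v$ be obtained from $A$ by replacing the single measure $\pi_v$ with $\pi'_v$. The Efron–Stein inequality [Boucheron *et al.*, 2013, Theorem 3.1] says that $\operatorname{Var}A\le\frac12\sum_vE(A^v-A)^2$.

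The replacement moves each $\Phi(t)$ by at most $2\sqrt{r/N}$. The first and second derivatives of $F$ are $O(\tau^{-3})$ and $O(\tau^{-4})$. By Taylor's formula,

$$A^v-A=\frac1{\sqrt N}\operatorname{Re}\int G\,d(\pi'_v-\pi_v)+O(\tau^{-4}/N),$$

where

$$G(x)=\frac1{\#B}\sum_{t\in B}\sum_{p\le r}a_{t,p}\,e^{\mathrm i(t+\theta_p)\cdot x},\qquad a_{t,p}=\overline{\nabla F(\Phi(t))_p}.$$

The function $G$ is the same for every $v$. With $\mu'_{\mathbf j}=N^{-1}\sum_v\pi'_v$, we obtain

$$\sum_v(A^v-A)^2\le C\int|G|^2\,d(\mu_{\mathbf j}+\mu'_{\mathbf j})+C\tau^{-8}/N. \tag{11}$$

Write $B=B_1\times B'$. Since $j_1=0$, we have $\#B_1\ge cN$. By the Cauchy–Schwarz inequality,

$$|G(x)|^2\le\frac r{\#B'}\sum_{p\le r}\sum_{t'\in B'}\Big|\frac1{\#B_1}\sum_{t_1\in B_1}a_{(t_1,t'),p}\,e^{\mathrm it_1x_1}\Big|^2 .$$

The right side depends on $x_1$ alone. The first marginals of $\mu_{\mathbf j}$ and $\mu'_{\mathbf j}$ are uniform on $[-1,1]$ for every realization. Cover $[-1,1]$ by intervals of length $2\pi/\kappa$ and apply Parseval's identity. This bounds the integral in (11) by $C\tau^{-6}/N$. Therefore

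$$\operatorname{Var}A\le C\tau^{-8}/N=CN^{-1/2}.$$

By Lemma 2.3 and (9), the probability that $\|\Phi(t)\|\le\tau$ for some $t\in B$ is at most $CN^d\tau^r=C/N$. Together with Chebyshev's inequality, this shows that, outside an event of probability $CN^{-1/2}$, we have $A\le C$ and $\|\Phi(t)\|^{-2}\le2F(\Phi(t))$ for all $t\in B$. Since $[b+\hat\mu]_\delta(t)\ge p_{\mathbf j}\|\Phi(t)\|/\sqrt{rN}$, it then follows from (8) and (9) that

$$\sum_{t\in B}[b+\hat\mu]_\delta(t)^{-2}\le CNp_{\mathbf j}^{-2}\,\#B\le C\,2^{D(d+1)}2^{-|\mathbf j|_1/2}. \tag{12}$$

The series $\sum_D(D+1)^d2^{-D/2}$ converges. So, almost surely, (12) holds for all but finitely many boxes. The sum of its right side over all $\mathbf j$ and all $D\le\lceil\log_2T\rceil$ is $O(T^{d+1})$.

It remains to check that the finitely many other terms are finite. Fix $t\in\Lambda_\kappa$. If $[b+\hat\mu]_\delta(t)=0$, then the entire function $\hat\mu$ equals $-b$ on an open subset of $\mathbb R^d$. At most one entire function does so, and it is nonrandom. But Lemma 2.3, with $\mathbf j=\mathbf 0$, $\varrho=\tau$ and $D\to\infty$, shows that $\hat\mu$ equals any given function with probability zero. As $\Lambda_\kappa$ is countable, the proof is complete. ■

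### Heavy tails

When large errors are frequent, the rough position of the error vector can be made to reveal its fine position. The design used below is a Latin hypercube built on a full factorial array, in the manner of [Tang, 1993].

**Lemma 2.5.** Under (A4)(ii), some $Q\in\Pi(q)$, depending only on $q,d,\gamma$ and $L$, has property $D(\gamma/(d-1))$.

*Proof.* Put $w=8L$. Let $N$ run through the sufficiently large powers of $4$, and set $\ell_N=wN^{1-d}\le L$. For $v\in\{0,\dots,N-1\}^d$ define

$$z_{v,l}=wN+w\sum_{p=0}^{d-1}v_{l+p}N^{-p},\qquad C_{N,v}=z_v+[0,\ell_N]^d,$$

with the indices of $v$ read cyclically. For each $l$, the numbers $z_{v,l}$ run once through $wN+\ell_N\{0,\dots,N^d-1\}$. So the uniform law $\Gamma_N$ on $\bigcup_vC_{N,v}$ has uniform marginals on $[wN,2wN]$.

For small $c_0$, the common marginal density of $\sum_Nc_0N^{-\gamma}\Gamma_N$ is at most $q$. Let $Q$ be this measure plus the remaining marginal mass, placed on the diagonal $\{e_1=\dots=e_d\}$. Then $Q\in\Pi(q)$.

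If $v\ne v'$, a coordinate where $|v_l-v_l'|$ is largest gives

$$|z_v-z_{v'}|\ge w\Big(1-\frac1{N-1}\Big)\ge4L .$$

Hence the sets $C_{N,v}+\Omega$, which have side at most $3L$, are pairwise disjoint. Those belonging to different $N$ are disjoint as well.

Call $v$ *good* if $|v_1-v_2|\ge2$. At least half of the $v$ are good. For good $v$, every point $z$ of $C_{N,v}+\Omega$ has $|z_1-z_2|\ge6L$. A diagonal point plus a point of $\Omega$ has $|z_1-z_2|\le2L$. Consequently, for $u\in\Omega$, good $v$, and $e$ in the support of $Q$,

$$u+e\in C_{N,v}+\Omega\iff e\in C_{N,v}. \tag{13}$$

Given a small $h$, take the least $N$ with $\ell_N\le h$. The good cubes of this level have total mass $\lambda\ge ch^{\gamma/(d-1)}$. The characteristic function of the uniform law on $[0,\ell_N]^d$ has modulus at least $c$ on $\{|t|\le1/h\}$. Fourier inversion therefore gives a real function $W$ whose convolution with this law is $K_h$, and which satisfies $\sup|W|+\int W^2\le Ch^{-d}$. Put

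$$g(z)=\frac1\lambda\sum_{v\text{ good}}1\{z\in C_{N,v}+\Omega\}\,W(x-z+z_v).$$

By (13), relation (3) holds, and the left side of (4) is at most $Ch^{-d}/\lambda$. ■

### Lower bounds

Fix a smooth density $f_0$, supported in $\Omega$ and positive on $J$. All our lower bounds use i.i.d. latent pairs with density

$$f_0(u)+\psi(u)(2y-1),\qquad u\in\mathbb R^d,\quad 0\le y\le1, \tag{14}$$

where $\psi$ is supported in $J$. These processes belong to $\mathcal P$ when the Hölder norm of $\psi$ is small enough, and

$$m(k;x)=\frac1{k+1}+\frac{k}{(k+1)(k+2)}\,\frac{\psi(x)}{f_0(x)},\qquad x\in J.$$

The pair $(S,Y)$ has density $f_0*Q+(\psi*Q)(2y-1)$. Adding $\eta$ cannot increase Kullback–Leibler or total variation distances, so we may suppose that $Y$ is observed.

Choose a cube $J'$ and $\ell>0$ with $J'+[-\ell,\ell]^d\subset J$. For $v\in\mathbb Z^d$, let $Q_v$ be the restriction of $Q$ to $\ell(v+[0,1)^d)$, and let $\lambda_v$ be its mass. Define

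$$I_Q(h)=\sum_{v:\lambda_v>0}\frac1{\lambda_v}\int Q_v\{e':|e'-e|\le2h\}\,Q_v(de).$$

**Lemma 2.6.** For each $C_1>0$ there are $c,h_0>0$, not depending on $Q$ or $n$, such that

$$h\le h_0\quad\text{and}\quad nh^{2s+d}I_Q(h)\le C_1\log(1/h)\qquad\text{imply}\qquad\mathfrak R_n(Q)\ge ch^s .$$

*Proof.* Let $\psi_0$ be smooth and supported in $(-1,1)^d$, with $0\le\psi_0\le1=\psi_0(0)$. For small $h$ we can choose $H\ge1/h$ functions $\psi=c_0h^s\psi_0((\cdot-x_p)/h)$ with disjoint supports in $J'$. Together with $\psi=0$, they give $H+1$ models (14). The corresponding conditional moments are at mutual distance at least $cc_0h^s$ in the supremum norm on $J$.

For one observation, the Kullback–Leibler divergence from the model $\psi=0$ is at most the $\chi^2$ divergence. By the Cauchy–Schwarz inequality, this is at most

$$\int\frac{(\psi*Q)^2}{f_0*Q}\le\sum_{v:\lambda_v>0}\int\frac{(\psi*Q_v)^2}{f_0*Q_v}.$$

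If $\psi*Q_v(z)\ne0$, then $z-e\in J$ for every $e$ in the cube with index $v$, so $f_0*Q_v(z)\ge c\lambda_v$. Moreover,

$$\int\psi(z-e)\psi(z-e')\,dz\le Cc_0^2h^{2s+d}\,1\{|e-e'|\le2h\}.$$

The divergence for $n$ observations is thus at most $Cc_0^2nh^{2s+d}I_Q(h)$. For small $c_0$ this is at most $\frac1{10}\log H$. Under such a bound, Theorem 2.5 of [Tsybakov, 2009] shows that every estimator errs by at least half the separation, under one of the models, with probability bounded below by an absolute constant. ■

**Lemma 2.7.** Assume (A3), and let $h\to0$.

(i) If $\gamma>d-1$, then $I_Q(h)\le Ch$ uniformly in $Q\in\Pi(q)$. If in addition $Q$ has a Lebesgue density, then $I_Q(h)=o(h)$.

(ii) If $\gamma<d-1$, then $I_Q(h)\le Ch^{\gamma/(d-1)}$ uniformly in $Q\in\Pi(q)$.

*Proof.* Use the marginal in a coordinate $l$ with $|v_l|=|v|$. It gives, for all $e$,

$$Q_v\{e':|e'-e|\le2h\}\le Ch(1+|v|)^{-1-\gamma}. \tag{15}$$

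For $\gamma>d-1$ the right side is summable over $\mathbb Z^d$, so $I_Q(h)\le Ch$. If $Q$ has a density, the left side of (15) is $O(h^d)=o(h)$ for almost every $e$, by Lebesgue's differentiation theorem. Dominated convergence then completes (i).

For (ii), the terms with $|v|\le V$ contribute at most $ChV^{d-1-\gamma}$, by (15). The others contribute at most $\sum_{|v|>V}\lambda_v\le CV^{-\gamma}$. Take $V=h^{-1/(d-1)}$. ■

## 3 Main Results

The first theorem covers, among others, normal, Laplace and uniform marginals.

### 3.1 Theorem

Let $d\ge2$. Assume (A1), (A2), (A4)(i), and (A3) with $\gamma>d-1$.

(i) There is $c>0$ such that, for all large $n$,

$$\inf_{Q\in\Pi(q)}\mathfrak R_n(Q)\ge c\Big(\frac{\log n}n\Big)^{s/(2s+d+1)} .$$

(ii) There is $Q\in\Pi(q)$, depending only on $q$ and $d$, for which

$$\sup_{x\in J}|m_n(x)-m(k;x)|=O\Big[\Big(\frac{\log n}n\Big)^{s/(2s+d+1)}\Big]$$

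almost surely, and in expectation uniformly over $\mathcal P$. The laws attaining this rate are dense in $\Pi(q)$ for the total variation distance.

(iii) If $Q\in\Pi(q)$ has a Lebesgue density, then $\mathfrak R_n(Q)/\rho_n(1)\to\infty$. However, for each $\nu\in(1,2]$, some $Q\in\Pi(q)$ with a Lebesgue density satisfies (5).

*Proof.* Take $h=A(\log n/n)^{1/(2s+d+1)}$. With $A=1$, Lemmas 2.6 and 2.7(i) give (i). If $Q$ has a density, then for every fixed $A$ the hypothesis of Lemma 2.6 holds with $C_1=1$ for all large $n$. Hence $\liminf\mathfrak R_n(Q)/\rho_n(1)\ge cA^s$, with $c$ independent of $A$. This proves the first claim of (iii).

We prove the two upper bounds together. For $\nu=1$, let $\Gamma$ be the unit mass at $0$. For $\nu\in(1,2]$, let $\Gamma$ be the mixture of the product triangular densities on $[-2^{-i},2^{-i}]^d$, $i\ge0$, with weights proportional to $2^{-i(\nu-1)/2}$. The $i$th component has a nonnegative characteristic function, which is at least $c$ on $\{|t|\le2^i\}$. So in both cases

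$$\hat\Gamma(t)\ge c(1+|t|)^{-(\nu-1)/2}. \tag{16}$$

By (A4)(i), $q$ is bounded below on some interval $[x_0-2w,x_0+2w]$. Let $\tilde\mu$ be the image of $\mu*\Gamma$ under $x\mapsto(x_0,\dots,x_0)+wx$, with $\mu$ as in (8). Its marginals have a common density $q_0$ which is nonrandom, bounded, and supported in that interval. For small $\lambda>0$, the function $q_1=(q-\lambda q_0)/(1-\lambda)$ is a density, and

$$Q=\lambda\tilde\mu+(1-\lambda)\,q_1^{\otimes d}\in\Pi(q). \tag{17}$$

This law has a density when $\nu>1$. The second term in (17) is nonrandom, so there is a nonrandom continuous $b$ with

$$|\hat Q(t)|=\lambda\,\hat\Gamma(wt)\,|(b+\hat\mu)(wt)| .$$

Let $\kappa,\delta$ be as in Lemma 2.2, and apply Lemma 2.4 with $w\kappa$ and $w\delta$. Together with (16), it shows that (6) holds almost surely, simultaneously for all integers $L\ge1$. Fix such a realization. Lemmas 2.2 and 2.1 now give (5).

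Finally, let $Q_0\in\Pi(q)$ and $0<\lambda'<1$. The law $(1-\lambda')Q_0+\lambda'Q$ is again a nonrandom measure plus a positive multiple of $\tilde\mu$. The same argument applies to it, and it lies within $\lambda'$ of $Q_0$ in total variation. This proves the last claim of (ii). ■

The next theorem shows that the threshold $d-1$ for the tail index cannot be lowered.

### 3.2 Theorem

Let $d\ge2$. Assume (A1) and (A2), and assume (A3) and (A4)(ii) with $0<\gamma<d-1$. Put $\nu=\gamma/(d-1)$. Then

$$\inf_{Q\in\Pi(q)}\mathfrak R_n(Q)\asymp\Big(\frac{\log n}n\Big)^{s/(2s+d+\nu)} .$$

Moreover, (5) holds for one law $Q\in\Pi(q)$ that depends only on $q$, $d$ and $L$.

*Proof.* The lower bound follows from Lemmas 2.6 and 2.7(ii), with $h=(\log n/n)^{1/(2s+d+\nu)}$. The upper bound follows from Lemmas 2.5 and 2.1. ■

For tails of exact order $|x|^{-d}$, that is, $\gamma=d-1$, the same proofs give the upper bound $\rho_n(1)$ and the lower bound $\rho_n(\nu)$ for every $\nu<1$. In this boundary case we therefore determine the power of $n$, but not the exact order.

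We end with the opposite extreme.

### 3.3 Theorem

Let $d\ge2$, assume (A1) and (A2), and let $q$ be continuous almost everywhere. There is $Q\in\Pi(q)$, with a Lebesgue density, such that $n^{\zeta}\,\mathfrak R_n(Q)\to\infty$ for every $\zeta>0$.

*Proof.* Since $q$ agrees almost everywhere with its lower semicontinuous envelope, it dominates a smooth, compactly supported, nonnegative function of integral at least $1-1/d$. Normalize this function to a density $q_0$. Then $q_1=dq-(d-1)q_0$ is also a density. Select one coordinate uniformly at random and draw it from $q_1$. Draw the other coordinates independently from $q_0$. The resulting law $Q$ lies in $\Pi(q)$.

Let $x$ be the centre of $J$. Let $\psi_1$ be a smooth function on $\mathbb R$, supported close to $0$, with $\psi_1(0)=1$. For $T\ge1$, use (14) with

$$\psi(u)=c_0T^{-s}\prod_l\psi_1(u_l-x_l)\cos\big(T(u_l-x_l)\big).$$

Its Hölder norm is at most $Cc_0$. Each of the $d$ product components of $Q$ has a factor $q_0$. Repeated integration by parts therefore gives, for every integer $p\ge1$,

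$$\|\psi*Q\|_{L^1}\le C\big\|\big(\psi_1\cos(T\,\cdot)\big)*q_0\big\|_{L^1}\le C_pT^{-p}.$$

Take $T=n^{2/p}$. The total variation distance between the samples under $\psi$ and under $0$ tends to zero. The two values of $m(k;x)$ differ by at least $cT^{-s}$. Hence $\mathfrak R_n(Q)\ge cn^{-2s/p}$ for large $n$, and $p$ is arbitrary. ■

So, for $d\ge2$, ordinary smoothness of the marginal does not guarantee an algebraic rate, and supersmoothness does not rule one out. Under the assumptions of Theorems 3.1 and 3.2, the best rate over $\Pi(q)$ depends on $q$ only through its tails.

## 4 Appendix

The integers $k,L\ge1$, the numbers $s,a>0$ and $M\ge1$, and a nondegenerate closed cube $J$ in the interior of $\Omega=[-L,L]^d$ are fixed. The class $\mathcal P$ consists of all latent processes that satisfy (A1)(i) and (A2).

**Assumption (A1)**

(i) The process $\{(X_i,Y_i)\}$ is strictly stationary and $\alpha$-mixing, with $\alpha(j)\le Mj^{-a}$ for $j\ge1$.

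(ii) The three processes $\{(X_i,Y_i)\}$, $\{\epsilon_i\}$ and $\{\eta_i\}$ are mutually independent.

(iii) The $\epsilon_i$ are i.i.d. with known law $Q$. The $\eta_i$ are i.i.d. with a known law, and $E|\eta_1|^a<\infty$.

(iv) Whenever the upper bound (5) is asserted with index $\nu$, we require $a\ge3k$ and $a\min(\nu,s/2)>(d+3)(2s+d+\nu)$. The lower bounds do not use this condition.

**Assumption (A2)**

(i) $X$ has a density $f$ supported in $\Omega$, with $f\ge1/M$ on $J$.

(ii) The functions $f$ and $R=m(k;\cdot)f$ have Hölder norm of order $s$ at most $M$ on $\mathbb R^d$. That is, with $s'=\lceil s\rceil-1$, their derivatives up to order $s'$ are bounded by $M$, and those of order $s'$ are Hölder continuous with exponent $s-s'$ and constant $M$.

(iii) $E(|Y|^a\mid X)\le M$ almost surely.

(iv) $M$ is large enough that the density $f_0$ in (14) has Hölder norm at most $M/2$ and is at least $1/M$ on $J$.

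**Assumption (A3)**

For some $\gamma>0$, we have $q(x)\le C(1+|x|)^{-1-\gamma}$ for all $x$.

**Assumption (A4)**

(i) $q\ge c>0$ on some nondegenerate interval.

(ii) $q(x)\ge cx^{-1-\gamma}$ for all large positive $x$, with $\gamma$ as in (A3).

## References

[Belomestny and Goldenshluger, 2021] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49:615–649, 2021.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[Chichignoud *et al.*, 2017] M. Chichignoud, V.H. Hoang, T.M. Pham Ngoc, and V. Rivoirard. Adaptive wavelet multivariate regression with errors in variables. *Electron. J. Statist.*, 11:682–724, 2017.

[Comte and Lacour, 2013] F. Comte and C. Lacour. Anisotropic adaptive kernel deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.*, 49:569–609, 2013.

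[Delaigle and Meister, 2011] A. Delaigle and A. Meister. Nonparametric function estimation under Fourier-oscillating noise. *Statist. Sinica*, 21:1065–1092, 2011.

[Esseen, 1968] C.G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9:290–308, 1968.

[Fan, 1991] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

[Fan and Masry, 1992] J. Fan and E. Masry. Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, 43:237–271, 1992.

[Fan and Truong, 1993] J. Fan and Y.K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, 21:1900–1925, 1993.

[Hall and Lahiri, 2008] P. Hall and S.N. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.*, 36:2110–2134, 2008.

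[Ioannides and Alevizos, n.d.] D. Ioannides and P. Alevizos. Nonparametric regression in time series with errors-in-variables. University of Macedonia and University of Patras.

[Łaba and Pramanik, 2009] I. Łaba and M. Pramanik. Arithmetic progressions in sets of fractional dimension. *Geom. Funct. Anal.*, 19:429–456, 2009.

[Liebscher, 1996] E. Liebscher. Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. *Stochastic Process. Appl.*, 65:69–80, 1996.

[Owen, 1995] A.B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, pages 299–317. Springer, 1995.

[Paley and Wiener, 1934] R.E.A.C. Paley and N. Wiener. *Fourier Transforms in the Complex Domain.* American Mathematical Society, 1934.

[Stone, 1982] C.J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

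[Tang, 1993] B. Tang. Orthogonal array-based Latin hypercubes. *J. Amer. Statist. Assoc.*, 88:1392–1397, 1993.

[Tsybakov, 2009] A.B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
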